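\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}
\title{On Non-Reconstructability of Utility Functions from the Entire Trajectory of a Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An \emph{eavesdropper} records the iterates of a gradient method in order to recover the quadratic utility function being maximized. Farokhi, Shames, Rabbat, and Johansson asserted that this is impossible when the agents draw their step sizes independently from a finite set. We show that the assertion is false: in dimension $n$, exactly $n+1$ updates are needed to determine the utility up to scale. Independent draws from an interval also fail in the limit. We then prove a stronger form of the intended conclusion for a new rule. Its step sizes are correlated, are drawn in advance without reference to the data, and lie in any prescribed stable interval. The iterates converge linearly to the exact maximizer, yet the posterior law of the Hessian given the whole infinite trajectory has a density. Hence no estimator is consistent, even up to scale. The guarantee extends to sparse Hessians and to constrained problems.
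\end{abstract}
\end{frontmatter}

\section{Introduction}
When an optimization problem is solved over a network, the final decision is often public while the utility function behind it is sensitive. The iterates carry information about that function. Hiding it through the choice of step sizes is attractive, because the update rule, the messages, and the limit all keep their usual form.

Farokhi et al.~\cite{FSRJ} studied this idea for quadratic utilities. Their main result \cite[Theorem~3]{FSRJ} states that, with random agent-dependent step sizes from a finite set, uncountably many utilities remain consistent with the observations at every finite time. We shall see that this is incorrect. Such a statement would also offer limited protection, since the consistent set may shrink to a point, and a posterior may concentrate even when that set does not. We therefore ask: \emph{can step sizes chosen independently of the data keep the utility function undetermined after all the iterates have been seen?} Our main result, Theorem~\ref{th:main}, gives a positive answer. All $n(n+1)/2$ degrees of freedom of the Hessian stay undetermined, which is the most that a convergent method allows.

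Random diagonal step sizes were later used in decentralized stochastic optimization by Wang and Poor~\cite{WP}. Their estimation bound concerns a gradient given its product with one random step size, and it does not address the accumulation of information over time. The guarantees in~\cite{GWN,XLC} are for consensus-based methods with additional internal variables and weights. Trajectory-level differential privacy has been obtained from zeroth-order sampling, with a budget that depends on the horizon when the objective is fixed~\cite{WT}, and from channel noise in cooperative control~\cite{MSLC}. Secret correlated randomness has been used to mask messages additively~\cite{AKFJG}. In our model the whole state is observed without noise and only the step sizes can be designed. We know of no earlier infinite-horizon guarantee in this model.

Our construction borrows two ideas. The first is the ambiguity, familiar from blind identification~\cite{AQH}, between a system and an unknown filter acting on its unobserved input. The second is to obtain a quasi-invariant measure on an infinite-dimensional group by giving the logarithmic derivative a Gaussian law, as was done for loop groups in~\cite{MM} and for diffeomorphism groups in~\cite{Sha}. We prove the version for matrix power series that we need.

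Section~\ref{sec:form} states the problem. Section~\ref{sec:unc} treats three kinds of step sizes in the unconstrained case. Section~\ref{sec:con} adds constraints, and Section~\ref{sec:end} concludes. Convergence is verified in the appendix.

\subsection{Notation}
We write $\mathcal S_+^n$ for the symmetric positive-definite matrices. A symmetric matrix is \emph{irreducible} if the graph of its nonzero off-diagonal entries is connected. Two measures are \emph{equivalent} if they have the same null sets. The standard Gaussian density is $\varphi$. Primes mark alternative parameters and dots mark derivatives.

A sequence $(U_j)_{j\ge0}$ of vectors or matrices is identified with the formal series $U=\sum_jU_jz^j$, so products are convolutions. We write $U\in\Oc_p$ if $\|U_j\|=O((j+1)^{-p})$. For $p>1$ and $0<r\le p$, splitting the sum at $j/2$ gives
\begin{equation}\label{eq:conv}
\sum_{l=0}^j(l+1)^{-p}(j-l+1)^{-r}=O((j+1)^{-r}).
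\end{equation}
Thus a product of members of $\Oc_p$ and $\Oc_r$ lies in $\Oc_r$.

\section{Problem Formulation}\label{sec:form}
Let $n\ge2$. An administrator maximizes the utility $-f$, where
\[
f(x)=\tfrac12x^\top Qx+q^\top x,\qquad (Q,q)\in\mathcal S_+^n\times\R^n .
\]
The optimizer is $x^*=-Q^{-1}q$. Agent $i$ updates the $i$th coordinate in
\begin{equation}\label{eq:alg}
x[k+1]=x[k]-A[k]g[k],\qquad g[k]=\nabla f(x[k]),\qquad A[k]=\diag(\alpha_1[k],\dots,\alpha_n[k]).
\end{equation}
The step sizes belong to a set $\mathcal A\subset(0,b]$. The point $x[0]$ is fixed; an independent random initialization is covered by conditioning on it. The eavesdropper knows the law of the step sizes but not their values. It observes the trajectory $X=(x[k])_{k\ge0}$, and hence the updates $y[k]=x[k]-x[k+1]$. As in~\cite{FSRJ}, let
\[
\mathcal M[k]=\big\{(Q',q')\in\mathcal S_+^n\times\R^n \,\big|\, y_i[t]\in\mathcal A\cdot(Q'x[t]+q')_i\ \text{for all $i$ and all }t\le k\big\},
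\]
and put $\mathcal M[\infty]=\bigcap_k\mathcal M[k]$.

\begin{assumption}\label{as:prior}
The pair $(Q,q)$ has a probability density known to the eavesdropper, and $bQ\prec2I$ almost surely.
\end{assumption}

A convergent method reveals $x^*$, and so reveals the relation $q=-Qx^*$. The most that can stay undetermined is therefore $Q$.

\begin{problem}[Permanent Confidentiality]\label{pr:main}
Find a law for $(A[k])_{k\ge0}$, independent of $(Q,q)$, such that under Assumption~\ref{as:prior} the iterates converge to $x^*$ and the conditional law of $Q$ given $X$ almost surely has a density on $\mathcal S_+^n$.
\end{problem}

\section{Unconstrained Case}\label{sec:unc}

\subsection{Step Sizes from a Finite or Countable Set}
We begin with the exact reconstruction threshold for the rules of~\cite{FSRJ}.

\begin{theorem}\label{th:finite}
Let $\mathcal A$ be finite or countable and let Assumption~\ref{as:prior} hold. Almost surely, the following statements hold for every sequence of step sizes in $\mathcal A$.
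\begin{enumerate}
\item[(i)] If $k<n$, then $\mathcal M[k]$ contains uncountably many pairwise non-proportional elements.
\item[(ii)] If $k\ge n$, then $\mathcal M[k]$ consists of at most $|\mathcal A|$ positive multiples of $(Q,q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $v\ne0$ orthogonal to $y[0],\dots,y[k-1]$. The pairs $(Q+\tau vv^\top,\,q-\tau vv^\top x[0])$, $\tau\ge0$, all have the true gradients at $x[0],\dots,x[k]$.

For (ii), fix two sequences $(A[t])_{t=0}^n$ and $(A'[t])_{t=0}^n$, and put $D_t=A'[t]^{-1}A[t]$. There are countably many such choices, so we may discard a null set for each. Let the first sequence generate the iterates. Then $g[t]$ and $y[t]$ are polynomials in $(Q,g[0])$, and this pair has a density.

The polynomial $\det[\,y[0]\ \cdots\ y[n-1]\,]$ is nonzero. Indeed, for diagonal $Q$ and $g[0]=(1,\dots,1)^\top$, the entry $y_i[t]$ is a polynomial of degree exactly $t$ in $Q_{ii}$. The monomial $\prod_iQ_{ii}^{i-1}$ then occurs in exactly one term of the determinant. Hence $y[0],\dots,y[n-1]$ is almost surely a basis.

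Suppose that $(Q',q')$ explains the updates with step sizes $A'[t]$. Then $Q'x[t]+q'=D_tg[t]$, so $Q'y[t]=D_tg[t]-D_{t+1}g[t+1]$. Symmetry of $Q'$ gives
\begin{equation}\label{eq:sym}
y[0]^\top\big(D_tg[t]-D_{t+1}g[t+1]\big)=y[t]^\top\big(D_0g[0]-D_1g[1]\big),\qquad 1\le t\le n-1 .
\end{equation}
This has probability zero unless all these equations are identities in $(Q,g[0])$. Assume that they are, and write $u=y[0]$. For $t=1$, the terms of degree two in $Q$ give
\[
u^\top D_2QA[1]Qu=u^\top QA[1]D_1Qu .
\]
Taking $u$ to be the $j$th unit vector yields $\sum_i\alpha_i[1]Q_{ij}^2\big((D_2)_{jj}-(D_1)_{ii}\big)=0$ for all symmetric $Q$. Thus $D_1=D_2=\gamma I$ for some $\gamma>0$. Setting $Q=0$ gives $g[0]^\top A[1](D_0-\gamma I)g[0]=0$ for all $g[0]$, so $D_0=\gamma I$.

Now suppose $D_0=\dots=D_t=\gamma I$ with $2\le t\le n-1$. Equation~\eqref{eq:sym} also holds with every $D_l$ replaced by $\gamma I$. Subtracting and setting $Q=0$ gives $g[0]^\top A[0](D_{t+1}-\gamma I)g[0]=0$, so $D_{t+1}=\gamma I$. It follows that $Q'y[t]=\gamma Qy[t]$ for all $t<n$, and hence $(Q',q')=\gamma(Q,q)$. Finally, $\gamma=\alpha_1[0]/\alpha'_1[0]$ has at most $|\mathcal A|$ possible values.
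\end{proof}

\begin{remark}
Part (ii) contradicts \cite[Theorem~3]{FSRJ}. The proof given there counts the step sizes as free real unknowns, although they range over a finite set. Part (i) shows that the thresholds near $n/2$ in \cite[Theorems~1 and~2]{FSRJ} are too small. Symmetry makes some of the equations counted there redundant.
\end{remark}

\subsection{Independent Step Sizes from a Compact Set}
Replacing the finite set by an interval does not solve Problem~\ref{pr:main}.

\begin{theorem}\label{th:iid}
Let Assumption~\ref{as:prior} hold. Let the $\alpha_i[k]$ be independent and identically distributed, independently of $(Q,q)$. Suppose that their support $\mathcal A$ has minimum $a>0$ and maximum $b>a$. Then $\mathcal M[\infty]=\{(Q,q)\}$ almost surely.
\end{theorem}

\begin{proof}
We have $g[k+1]=(I-QA[k])g[k]$. Almost surely, no $g[k]$ is zero and $Q$ has no zero entry. Let $\Omega$ be the set of limit points of $\omega[k]=g[k]/\|g[k]\|$. Apply the conditional Borel--Cantelli lemma to countable bases of the sphere and of $\mathcal A^n$. It shows that, almost surely, $(\omega,A)$ is a limit point of $(\omega[k],A[k])$ for every $\omega\in\Omega$ and every diagonal $A$ with entries in $\mathcal A$.

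Consequently $\operatorname{span}\Omega$ is invariant under each $I-QA$. Compare two matrices $A$ that differ only in entry $i$. We see that if this span contains a vector with nonzero $i$th entry, it contains column $i$ of $Q$. It therefore contains one column, then all columns, and so equals $\R^n$.

Let $(Q',q')\in\mathcal M[\infty]$. Since $x[k]\to x^*$ (see the appendix), we have $Q'x^*+q'=0$. Thus $(Q'Q^{-1}\omega[k])_i$ equals $\omega_i[k]$ times a factor in $[\alpha_i[k]/b,\alpha_i[k]/a]$. Passing to the limit points $(\omega,aI)$ and $(\omega,bI)$ gives $Q'Q^{-1}\omega=\omega$ for all $\omega\in\Omega$. Hence $Q'=Q$ and $q'=q$.
\end{proof}

\subsection{Randomly Filtered Step Sizes}\label{sec:rule}
Fix any $0<a<b$. For $c\in(a,b)$, put $t_-=\log\frac{a+c}{2c}$ and $t_+=\log\frac{b+c}{2c}$, and define
\[
h_c(t)=\begin{cases}
a+\frac{c-a}{2}\exp\big(\frac{c+a}{c-a}(t-t_-)\big),&t<t_-,\\
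c\exp(t),&t_-\le t\le t_+,\\
b-\frac{b-c}{2}\exp\big(-\frac{b+c}{b-c}(t-t_+)\big),&t>t_+.
\end{cases}
\]
This is a $C^1$ diffeomorphism from $\R$ onto $(a,b)$ that equals $c\exp(t)$ near $t=0$. Both $h_c(t)$ and $\dot h_c(t)$ are continuous in $(c,t)$.

The administrator draws a uniform vector $c\in(a,b)^n$, matrices $Z_j\in\R^{n\times n}$, and vectors $\zeta[k]\in\R^n$. The entries of $Z_j$ and $\zeta[k]$ are standard Gaussian. All draws are independent of each other and of $f$. The rule is
\begin{subequations}\label{eq:rule}
\begin{gather}
W_j=\frac{Z_j}{(j+1)^2},\qquad F_0=I,\qquad F_{j+1}=\frac1{j+1}\sum_{l=0}^jF_{j-l}W_l,\label{eq:F}\\
w[k]=\frac{\zeta[k]}{k+1},\qquad \xi[k]=\sum_{j=0}^kF_jw[k-j],\qquad \alpha_i[k]=h_{c_i}(\xi_i[k]).
\end{gather}
\end{subequations}
In series notation, $\dot F=FW$ and $\xi=Fw$. We write $\Pb_f$ for the law of $X$, and $\Pb_{f,c,F}$ for its law given $(c,F)$.

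The plan is as follows. If the same trajectory is attributed to another function $f'$, the sequence $\xi$ must be replaced by some $\xi'$. We show that $\xi'=T\xi$ up to a second-order error, where $T$ is a stable linear filter. The random filter $F$ absorbs $T$, and the noise $w$ absorbs the error.

We first record two standard facts about likelihood ratios; see \cite[Chapter~VII]{Shi}.

\begin{lemma}\label{le:lr}
(i) Let $P,P'$ be laws of a sequence of random vectors whose first $k$ terms have densities $p_k,p'_k$. Then $\int\Gamma\,dP'\ge\int\Gamma\,\liminf_k(p_k'/p_k)\,dP$ for every measurable $\Gamma\ge0$.

(ii) Let $(\zeta_j)$ be standard Gaussian vectors adapted to a filtration $(\mathcal F_j)$, with $\zeta_j$ independent of $\mathcal F_{j-1}$. Let $\Delta_j$ be $\mathcal F_{j-1}$-measurable. Then $\prod_j\varphi(\zeta_j+\Delta_j)/\varphi(\zeta_j)$ converges to a value in $(0,\infty)$ almost surely on $\{\sum_j\|\Delta_j\|^2<\infty\}$. If $\sum_j\|\Delta_j\|^2\to0$ in probability along a sequence of such shifts, the products tend to $1$ in probability.
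\end{lemma}

\begin{proof}
Fatou's lemma gives (i) for indicators that depend on finitely many terms, and the monotone class theorem extends it. In (ii), the logarithm of the product is $-\sum_j\Delta_j^\top\zeta_j-\frac12\sum_j\|\Delta_j\|^2$. Replace $\Delta_j$ by zero from the first index at which $\sum_{l\le j}\|\Delta_l\|^2$ exceeds $r$. The first series becomes a martingale with second moment at most $r$. The two claims follow by letting $r\to\infty$ and $r\to0$, respectively.
\end{proof}

\begin{lemma}\label{le:filter}
(i) Almost surely, $F,F^{-1}\in\Oc_{11/4}$ and $\xi\in\Oc_{7/8}$.

(ii) Let $T$ be a fixed matrix series with $T_0=I$, such that the coefficients of $T$ and $T^{-1}$ decay exponentially. Put $S=F^{-1}T^{-1}\dot TF$ and
\[
L_T=\prod_{j\ge0}\frac{\varphi(Z_j+(j+1)^2S_j)}{\varphi(Z_j)} .
\]
Then $0<L_T<\infty$ almost surely, and $\E\,\Gamma(F)\ge\E[\Gamma(TF)L_T]$ for every measurable $\Gamma\ge0$.
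\end{lemma}

\begin{proof}
By the Borel--Cantelli lemma, $W\in\Oc_{7/4}$ and $w\in\Oc_{7/8}$ almost surely. Put $m_j=\max_{l\le j}(l+1)^{7/4}\|F_l\|$. By \eqref{eq:conv} and \eqref{eq:F}, there is a finite random $\kappa$ with
\[
\|F_{j+1}\|\le\kappa\, m_j(j+1)^{-11/4}\qquad\text{for all }j .
\]
Hence $m_{j+1}=m_j$ for large $j$, and the same inequality then gives $F\in\Oc_{11/4}$. The inverse $G=F^{-1}$ satisfies $\dot G=-WG$ and is treated in the same way. Finally, $\xi=Fw\in\Oc_{7/8}$.

For (ii), we have $(TF)^{-1}(\dot TF+T\dot F)=W+S$. Thus $TF$ is the series that \eqref{eq:F} produces from $Z'_j=Z_j+(j+1)^2S_j$. The coefficient $S_j$ depends only on $F_0,\dots,F_j$, hence only on $Z_0,\dots,Z_{j-1}$. Moreover $S\in\Oc_{11/4}$, so the shifts are $O(j^{-3/4})$ and square summable. Lemma~\ref{le:lr}(ii) gives $0<L_T<\infty$. The map $\tau:Z\mapsto Z'$ is a triangular bijection with unit Jacobian on each initial block. The initial blocks of $\tau^{-1}(Z)$ therefore have densities $\prod_j\varphi(\tau(\cdot)_j)$. Apply Lemma~\ref{le:lr}(i) to the laws of $Z$ and $\tau^{-1}(Z)$, with the function $Z\mapsto\Gamma(TF)$.
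\end{proof}

The next two lemmas do not need $f$ to be quadratic. Call $f$ \emph{regular} if it is $C^3$ with positive-definite Hessian on an open convex set containing $x[0]$, the set $\{f\le f(x[0])\}$ is compact, and $b\nabla^2f\prec2I$ on that set. By the appendix, the error $e[k]=x[k]-x^*$ then decays exponentially. Call a regular $f$ \emph{admissible} if $H=\nabla^2f(x^*)$ is irreducible and $\nabla f(x[0])$ has no zero entry.

A vector $c\in(a,b)^n$ is \emph{good} for $f$ if $M=I-\diag(c)H$ has a simple eigenvalue $\rho$ of strictly largest modulus whose eigenvector $v$ has no zero entry. Since $\diag(c)H$ is diagonalizable with eigenvalues in $(0,2)$, we then have $0<|\rho|<1$. Also, $Hv=(1-\rho)\diag(c)^{-1}v$ has no zero entry.

A sequence $X$ converging to $x^*$ is \emph{compatible} with $f$, written $X\in\mathcal E_f$, if:
\begin{enumerate}
\item[(a)] no $\partial_if(x[k])$ vanishes, and all the implied step sizes $y_i[k]/\partial_if(x[k])$ lie in $(a,b)$;
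\item[(b)] these step sizes converge to a good vector $c$, and the line spanned by $e[k]$ converges to the line spanned by the corresponding $v$.
\end{enumerate}

For a good $c$, use an eigenbasis of $M$ to give vectors coordinates $(s,r)\in\R\times\R^{n-1}$, with $v=(1,0)$. Then $M=\diag(\rho,M_2)$. Let $\hat u$ be the vector with coordinates $(1,u)$. Let $\Psi(u,\eta)$ be the ratio $r/s$ for the vector $(I-\diag(c_i\exp\eta_i)H)\hat u$. This map is smooth for bounded $u$ and small $\eta$, and $\Psi(u,0)=Ju$ with $J=M_2/\rho$. Put $B=\partial_\eta\Psi(0,0)$. Finally, let $u[k]$ be the ratio $r/s$ for $e[k]$, or zero if $s=0$.

\begin{lemma}\label{le:align}
Let $f$ be admissible. Under \eqref{eq:rule}, almost surely $c$ is good, $X\in\mathcal E_f$, $u\in\Oc_{7/8}$, and
\begin{equation}\label{eq:lin}
u-z(I-zJ)^{-1}B\xi\in\Oc_{7/4}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: almost every $c$ is good.} The polynomial $\sigma(t)=\det(H-\diag(t))$ has degree one in each variable. A nontrivial factorization would therefore split the variables into two nonempty classes. For $i,j$ in different classes, the coefficient of $\prod_{l\ne i,j}t_l$ is
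\[
\pm\big((H_{ii}-t_i)(H_{jj}-t_j)-H_{ij}^2\big).
\]
It would be a polynomial in $t_i$ times a polynomial in $t_j$, which forces $H_{ij}=0$. Since $H$ is irreducible, no such factorization exists. Let $\sigma_i$ be the principal minor of $H-\diag(t)$ that omits index $i$. It is nonzero and has smaller degree than $\sigma$, so the two are coprime. Their common zero set $\mathcal V_i$ thus has dimension at most $n-2$.

If $\diag(c)H$ has an eigenvector with eigenvalue $\mu$ and zero $i$th entry, then $(\mu/c_l)_l\in\mathcal V_i$. The cone over $\mathcal V_i$ has dimension at most $n-1$, so such $c$ form a null set. For all other $c$, no eigenvector has a zero entry, and hence the eigenvalues $\mu_l$ are simple. The numbers $|1-\tau\mu_l|$ are then distinct for all but finitely many $\tau>0$. Integrating over rays $\tau c$ proves the claim.

\emph{Step 2: densities.} Condition on a good $c$ and on $F$ with $F,F^{-1}\in\Oc_{11/4}$. If $g[k]$ has no zero entry, then $x[k+1]$ has a density given the past. The set $\{\partial_if=0\}$ is null because $\partial_if$ is strictly increasing in $x_i$. By induction, almost surely no $g_i[k]$ vanishes.

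Adding a finitely supported sequence $\eta$ to $\xi$ amounts to adding $(k+1)(F^{-1}\eta)[k]=O(k^{-7/4})$ to $\zeta[k]$. A deterministic square-summable shift of independent standard Gaussians produces an equivalent law (the Cameron--Martin theorem). Fix $K\ge1$ and average over a Gaussian $\eta$ supported on the first $K$ indices. This shows that $(\xi[k])_{k<K}$ has a density given $(\xi[k])_{k\ge K}$. The map from $(\xi[k])_{k<K}$ to $(x[1],\dots,x[K])$ is $C^1$ and triangular, with almost surely nonzero Jacobian. Hence $x[K]$ has a density given $(A[k])_{k\ge K}$.

\emph{Step 3: the slowest mode dominates.} Use the maximum norm in the eigenbasis, and put $\rho_2=\|M_2\|$. Choose $\delta>0$ with $\rho_2+\delta<|\rho|-\delta$ and $|\rho|+\delta<1$. Choose a ball $\mathcal B$ about $x^*$ and a neighbourhood $\mathcal D$ of $\diag(c)$ such that
\[
\|I-A\nabla^2f(x)-M\|\le\delta\qquad\text{for }x\in\mathcal B,\ A\in\mathcal D .
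\]
Fix step sizes $A[k]\in\mathcal D$ for $k\ge K$. Trajectories that are in $\mathcal B$ at time $K$ stay there. At each step, the difference of two of them is multiplied by a matrix within $\delta$ of $M$. Such a matrix preserves the cone $\{|s|\ge\|r\|\}$, and on this cone it multiplies $|s|$ by at least $|\rho|-\delta$. Outside the cone, it multiplies $\|r\|$ by at most $\rho_2+\delta$.

Call a trajectory fast if $\|e[k]\|=O((\rho_2+\delta)^k)$. Comparison with the constant trajectory $x^*$ shows that a trajectory is fast if $e[k]$ never enters the cone. Two trajectories whose values at time $K$ differ by a nonzero multiple of $v$ cannot both be fast, because their difference stays in the cone. By Fubini's theorem, the fast starting points form a null subset of $\mathcal B$. By Step 2, $x[K]$ avoids this subset almost surely. Since $x[k]\to x^*$ and $A[k]\to\diag(c)$, the argument applies for some $K$. Thus, almost surely, $e[k]$ lies in the cone for all large $k$.

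\emph{Step 4: linearization.} For large $k$ we have $\|u[k]\|\le1$, $\alpha_i[k]=c_i\exp\xi_i[k]$, and $g[k]=He[k]+O(\|e[k]\|^2)$. Therefore
\[
u[k+1]=\Psi(u[k],\xi[k])+O(\|e[k]\|)=Ju[k]+O(k^{-7/8}).
\]
Since $\|J\|<1$, this gives $u\in\Oc_{7/8}$, and so $X\in\mathcal E_f$. Taylor's formula now gives $u[k+1]=Ju[k]+B\xi[k]+O(k^{-7/4})$. Equivalently, $(I-zJ)u-zB\xi\in\Oc_{7/4}$, which implies \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{le:compare}
Let $f,f'$ be admissible functions with the same minimizer, and let $X$ be generated by $f$ under \eqref{eq:rule}. There is a random variable $\Lambda\ge0$, almost surely positive on $\{X\in\mathcal E_{f'}\}$, such that
\begin{equation}\label{eq:compare}
\Pb_{f'}(\mathcal N)\ge\E\big[\mathbf 1_{X\in\mathcal N}\,\Lambda\big]\qquad\text{for every Borel set }\mathcal N .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: matching the limiting step sizes.} Let $\mathcal C$ consist of those $c$, good for $f$, for which some $c'$ is good for $f'$ with the same pair $(\rho,v)$. Necessarily
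\begin{equation}\label{eq:chi}
c'=\chi(c),\qquad \chi_i(c)=c_i\,\frac{(Hv)_i}{(H'v)_i}.
\end{equation}
Whenever \eqref{eq:chi} is defined, it makes $(\rho,v)$ an eigenpair of $M'=I-\diag(c')H'$. Simple eigenpairs vary smoothly and strict dominance is an open condition. Thus $\mathcal C$ is open and $\chi$ is smooth. Exchanging $f$ and $f'$ gives the inverse map, so $\chi$ is a diffeomorphism onto an open subset of $(a,b)^n$.

If $X$ is compatible with both functions, they share the limiting line of $e[k]$. Write $g'[k]=\nabla f'(x[k])$ and let $\alpha'_i[k]$ be the step sizes implied by $f'$. Dividing $\alpha'_i[k]g'_i[k]=\alpha_i[k]g_i[k]$ by the $s$-coordinate of $e[k]$ and taking limits gives \eqref{eq:chi}. Hence $c\in\mathcal C$ almost surely on $\{X\in\mathcal E_{f'}\}$.

\emph{Step 2: the filter $T$.} For $c\in\mathcal C$ and $u$ near zero, define
\[
\Phi_i(u)=\log\frac{c_i(H\hat u)_i}{c'_i(H'\hat u)_i},\qquad R=\partial_u\Phi(0),\qquad T=I+zR(I-zJ)^{-1}B .
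\]
Then $\Phi(0)=0$, and $T$ depends only on $c,H,H'$. Its coefficients decay exponentially, and
\[
T^{-1}=I-zR\big(I-z(J-BR)\big)^{-1}B .
\]
By the definition of $\Phi$, the quantity $\Psi(u,-\Phi(u))$ is the ratio $r/s$ for $M'\hat u$. In the coordinates $(s,r)$, the matrix $M'$ is block upper triangular, with diagonal blocks $\rho$ and some $M_2'$. Differentiating at $u=0$ gives $J-BR=M'_2/\rho$. This matrix has spectral radius less than one, because $\rho$ is strictly dominant for $M'$. Hence Lemma~\ref{le:filter}(ii) applies to $T$.

\emph{Step 3: matching the noise.} Fix $c\in\mathcal C$ and $F$, put $F'=TF$, and work on $\{X\in\mathcal E_{f'}\}$. The variables that produce $X$ under $(f',c',F')$ are
\[
\xi_i'[k]=h_{c_i'}^{-1}(\alpha'_i[k]),\qquad w'=(F')^{-1}\xi',\qquad \zeta'[k]=(k+1)w'[k].
\]
There is a random index $K$ after which both sequences of step sizes lie in the middle branches of their functions $h$. For $k\ge K$,
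\[
\xi'[k]-\xi[k]=\psi[k],\qquad\text{where}\quad \psi_i[k]=\log\frac{c_ig_i[k]}{c_i'g_i'[k]} .
\]
By Lemma~\ref{le:align}, $\psi[k]=\Phi(u[k])+O(\|e[k]\|)=Ru[k]+O(k^{-7/4})$. With \eqref{eq:lin}, this gives $\xi'-T\xi\in\Oc_{7/4}$. Since $(F')^{-1}=F^{-1}T^{-1}\in\Oc_{11/4}$, we obtain $w'-w=(F')^{-1}(\xi'-T\xi)\in\Oc_{7/4}$. Therefore
\begin{equation}\label{eq:shift}
\zeta'[k]-\zeta[k]=O(k^{-3/4}).
\end{equation}
Write $G=F^{-1}$ and $G'=(F')^{-1}$. For every outcome and every $k$, set
\[
\Delta[k]=(k+1)\Big(\psi[k]+\sum_{j=1}^k\big(G'_j\xi'[k-j]-G_j\xi[k-j]\big)\Big),
\]
with $\Delta[k]=0$ if some term is undefined. Given $(c,F)$, this is a function of $x[0],\dots,x[k]$, and hence of $\zeta[0],\dots,\zeta[k-1]$. On $\{X\in\mathcal E_{f'}\}$, it equals $\zeta'[k]-\zeta[k]$ for $k\ge K$, so it is square summable.

\emph{Step 4: the likelihood ratio.} Under $\Pb_{f,c,F}$, the density of $x[k+1]$ given the past is
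\begin{equation}\label{eq:dens}
\frac{(k+1)^n\varphi(\zeta[k])}{\prod_i|g_i[k]|\,\dot h_{c_i}(\xi_i[k])}.
\end{equation}
The same formula with primes holds under $\Pb_{f',c',F'}$. For $k\ge K$, both denominators equal $\prod_i|y_i[k]|$. The ratio of the two densities is then $\varphi(\zeta[k]+\Delta[k])/\varphi(\zeta[k])$. By Lemma~\ref{le:lr}(ii), the product of all the ratios converges to some $L_X\in(0,\infty)$, almost surely on $\{X\in\mathcal E_{f'}\}$. Define
\[
\Lambda=|\det\partial_c\chi(c)|\,L_T\,L_X
\]
on this event, and put $L_X=\Lambda=0$ elsewhere. The substitution $c'=\chi(c)$ and Lemma~\ref{le:filter}(ii) give
\[
\Pb_{f'}(\mathcal N)\ge\frac1{(b-a)^n}\int_{\mathcal C}|\det\partial_c\chi(c)|\;\E_F\big[L_T\,\Pb_{f',\chi(c),TF}(\mathcal N)\big]\,dc .
\]
Lemma~\ref{le:lr}(i) gives $\Pb_{f',\chi(c),TF}(\mathcal N)\ge\E[\mathbf 1_{X\in\mathcal N}L_X\mid c,F]$, and \eqref{eq:compare} follows.
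\end{proof}

We return to quadratic functions. For a given $x^*$, identify $f$ with $Q$ through $q=-Qx^*$. The admissible matrices form the open set
\[
\Theta(x^*)=\{Q\in\mathcal S_+^n\mid bQ\prec2I,\ Q\text{ is irreducible},\ Q(x[0]-x^*)\text{ has no zero entry}\}.
\]
For a trajectory with limit $x^*$, put $\mathcal U(X)=\{Q'\in\Theta(x^*)\mid X\in\mathcal E_{Q'}\}$. The next theorem identifies the null sets of the eavesdropper's posterior.

\begin{theorem}\label{th:main}
Let $0<a<b$ and let the step sizes follow \eqref{eq:rule}.
\begin{enumerate}
\item[(i)] For every $Q\in\Theta(x^*)$, the iterates converge linearly to $x^*$. Almost surely, $\mathcal U(X)$ is an open subset of $\mathcal S_+^n$ containing $Q$.
\item[(ii)] Take any prior under which $Q\in\Theta(x^*)$ almost surely. Then, almost surely, the law of $Q$ given $X$ is equivalent to the restriction to $\mathcal U(X)$ of the law of $Q$ given $x^*$ alone.
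\item[(iii)] Under Assumption~\ref{as:prior}, the rule solves Problem~\ref{pr:main}. Moreover,
\[
\lim_{\varepsilon\downarrow0}\ \sup_{\hat Q}\ \Pb\Big\{\big\|\hat Q(X)-Q/\|Q\|\big\|\le\varepsilon\Big\}=0,
\]
where the supremum is over all measurable functions of the infinite trajectory.
\item[(iv)] For each $x^*$, the map $Q\mapsto\Pb_Q$ is continuous in total variation on $\Theta(x^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Convergence is proved in the appendix, and Lemma~\ref{le:align} gives $Q\in\mathcal U(X)$. For openness, let $Q$ denote any element of $\mathcal U(X)$. The ratios $|g_i[k]|/\|e[k]\|$ are positive and have positive limits, so they are bounded away from zero. Also $\|g'[k]-g[k]\|\le\|Q'-Q\|\,\|e[k]\|$. Thus $g_i'[k]/g_i[k]\to1$ uniformly in $k$ as $Q'\to Q$. The step sizes implied by $Q$ lie in a compact subset of $(a,b)$, so condition (a) holds for nearby $Q'$. The step sizes implied by $Q'$ converge to the vector \eqref{eq:chi}. The pair $(\rho,v)$ is an eigenpair of $M'$, and it is simple and strictly dominant because $M'$ is close to $M$. This gives (b).

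(ii) Since $X$ determines $x^*$, we may condition on $x^*$. Let $\pi$ be the resulting prior, and put $\bar\Pb=\int\Pb_Q\,\pi(dQ)$. For all $Q,Q'\in\Theta(x^*)$, Lemma~\ref{le:compare} gives
\begin{equation}\label{eq:null}
\Pb_{Q'}(\mathcal N)=0\quad\Longrightarrow\quad\Pb_Q(\mathcal N\cap\mathcal E_{Q'})=0 .
\end{equation}
Integrating in $Q$ shows that the restriction of $\bar\Pb$ to $\mathcal E_{Q'}$ is absolutely continuous with respect to $\Pb_{Q'}$.

Conversely, let $\bar\Pb(\mathcal N)=0$ and let $Q\in\Theta(x^*)$ belong to the support of $\pi$. Then $\Pb_{Q'}(\mathcal N)=0$ for $\pi$-almost every $Q'$. Integrating \eqref{eq:null} in $Q'$ gives
\[
\int_{\mathcal N}\pi(\mathcal U(X))\,\Pb_Q(dX)=0 .
\]
By (i), the integrand is positive $\Pb_Q$-almost surely, so $\Pb_Q(\mathcal N)=0$. Also $\Pb_Q(\mathcal E_Q)=1$. Thus, for $\pi$-almost every $Q$, the law $\Pb_Q$ is equivalent to the restriction of $\bar\Pb$ to $\mathcal E_Q$. The joint law of $(Q,X)$ therefore has the form $\varrho(Q,X)\,\pi(dQ)\,\bar\Pb(dX)$, with $\varrho>0$ exactly when $Q\in\mathcal U(X)$. Its $X$-marginal is $\bar\Pb$, so the posterior is $\varrho(\cdot,X)\pi$.

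(iii) The map $(Q,q)\mapsto(Q,x^*)$ is a diffeomorphism. Hence $Q$ has a density given $x^*$, and $Q\in\Theta(x^*)$ almost surely. By (ii), the posterior has a density. Since $n\ge2$, the posterior law of $Q/\|Q\|$ has no atoms. By compactness, the largest mass it gives to a ball of radius $\varepsilon$ tends to zero with $\varepsilon$. The expectation of this mass bounds the supremum in the statement, and dominated convergence applies.

(iv) By \eqref{eq:compare}, $\sup_{\mathcal N}(\Pb_Q(\mathcal N)-\Pb_{Q'}(\mathcal N))\le\E\max(1-\Lambda,0)$. It suffices to show that $\Lambda\to1$ in probability along any sequence $Q'\to Q$.

Fix an outcome for which Lemmas~\ref{le:filter}(i) and~\ref{le:align} hold. By the proof of (i), eventually $X\in\mathcal E_{Q'}$, and the implied step sizes converge to the true ones uniformly in $k$. So a single index $K$ in Lemma~\ref{le:compare} serves all $Q'$ near $Q$. Further, $\partial_c\chi(c)\to I$, and $\Phi\to0$ in $C^2$ near zero. In particular $R\to0$, so the coefficients of $T$ and $T^{-1}$ have uniform exponential bounds. The Taylor remainders in Step 3 of that lemma are also uniform. Thus the bounds
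\[
(j+1)^2S_j=O(j^{-3/4}),\qquad \Delta[k]=O(k^{-3/4})
\]
hold uniformly for $Q'$ near $Q$. Each individual $S_j$ and $\Delta[k]$ tends to zero, because $\psi\to0$, $T\to I$, and $\xi'\to\xi$ termwise. By dominated convergence, both sums of squared shifts tend to zero.

Lemma~\ref{le:lr}(ii) now shows that $L_T$ and $\prod_k\varphi(\zeta[k]+\Delta[k])/\varphi(\zeta[k])$ tend to $1$ in probability. The latter product differs from $L_X$ only in its first $K$ factors. In both products, those factors tend to $1$ almost surely, by continuity in \eqref{eq:dens}. Hence $\Lambda\to1$ in probability.
\end{proof}

\begin{remark}
With $\mathcal A=(a,b)$, part (i) shows that $\mathcal M[\infty]$ has the largest possible dimension, $n(n+1)/2$. This implies the conclusion sought in \cite[Theorem~3]{FSRJ}. Part (ii) needs no prior density, so it covers an eavesdropper who knows a connected sparsity pattern or some entries of $Q$. Part (iv) needs no prior at all. On a compact subset of $\Theta(x^*)$, for each $\delta>0$, it gives a radius within which any two Hessians are $(0,\delta)$-indistinguishable in the sense of differential privacy, for all horizons at once.
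\end{remark}

\begin{remark}
The step sizes are correlated across agents. They must be supplied confidentially, or generated from common secret randomness, and this can be arranged before $f$ is known. As in~\cite{FSRJ}, the iterations use exact real arithmetic. Noise or rounding in the eavesdropper's measurements cannot weaken (iii) or (iv).
\end{remark}

\section{Constrained Case}\label{sec:con}
Consider public constraints $Cx\le d$, with $x[0]\in\mathcal X=\{x\mid Cx<d\}$. Following~\cite{FSRJ}, apply \eqref{eq:alg} to
\[
f(x)=\tfrac12x^\top Qx+q^\top x+\lambda\beta(x),\qquad \beta(x)=-\sum_i\log(d_i-C_ix),\qquad\lambda>0 .
\]
Here $x^*\in\mathcal X$ denotes the minimizer of this function.

The sublevel sets of $f$ are compact subsets of $\mathcal X$, so $f$ is regular for small $b$. Regularity is also an open condition on the parameters. To see this, take a compact neighbourhood of $\{f\le f(x[0])\}$ in $\mathcal X$ on which $b\nabla^2f\prec2I$. This inequality persists under small perturbations, as does the inequality $f>f(x[0])$ on the boundary of the neighbourhood. By convexity, the perturbed sublevel set stays inside. In particular, one sufficiently small $b$ serves any compact set of parameters.

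For a given $x^*$, identify $f$ with $\theta=(Q,\lambda)$ through $q=-Qx^*-\lambda\nabla\beta(x^*)$. Let $\Theta(x^*)$ be the open set of admissible $\theta$, and define $\mathcal U(X)$ as before.

\begin{theorem}\label{th:con}
Under \eqref{eq:rule}, the iterates of a regular $f$ stay in $\mathcal X$. Parts (i), (ii), and (iv) of Theorem~\ref{th:main} hold with $\theta\in\mathcal S_+^n\times(0,\infty)$ in place of $Q$. If $(Q,q,\lambda)$ has a density and $f$ is almost surely regular, then the law of $(Q,\lambda)$ given $X$ almost surely has a density, and the limit in part (iii) holds.
\end{theorem}

\begin{proof}
Feasibility follows from the appendix. Lemmas~\ref{le:align} and~\ref{le:compare} were proved for general admissible functions. Here
\[
\nabla f_\theta(x)=Q(x-x^*)+\lambda\big(\nabla\beta(x)-\nabla\beta(x^*)\big).
\]
On the compact convex hull of $X\cup\{x^*\}$, this gives $\|\nabla f_{\theta'}(x)-\nabla f_\theta(x)\|=O(\|\theta'-\theta\|\,\|x-x^*\|)$. The Hessian at $x^*$ is continuous in $\theta$, and the third derivatives near $x^*$ are locally uniformly bounded in $\theta$. These are the only properties of the parametrization used in proving (i), (ii), and (iv).

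Finally, $(Q,q,\lambda)\mapsto(Q,x^*,\lambda)$ is a diffeomorphism, so $\theta$ has a density given $x^*$. Almost surely, neither $H=Q+\lambda\nabla^2\beta(x^*)$ nor $\nabla f(x[0])$ has a zero entry. The proof of (iii) therefore applies as well.
\end{proof}

\section{Conclusions}\label{sec:end}
Step sizes from a countable set expose a generic quadratic utility, up to scale, after exactly $n+1$ updates. Independent and identically distributed step sizes expose it in the limit. The randomly filtered rule keeps the Hessian undetermined for all time, against any estimator, while retaining exact linear convergence. This does not mean that nothing is learned: the eavesdropper obtains $x^*$, excludes matrices outside $\mathcal U(X)$, and reweights the rest. We have not obtained an explicit bound on the size of $\mathcal U(X)$ or on the modulus of continuity in Theorem~\ref{th:main}(iv). Finding such bounds, and their dependence on $n$ and $b/a$, is a natural next problem.

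\appendix
\section{Linear Convergence with Agent-Dependent Step Sizes}
We include the standard descent argument. Let $f$ be regular and put $\mathcal K=\{f\le f(x[0])\}$. Choose $0<\kappa_1\le\kappa_2<2/b$ with $\kappa_1I\preceq\nabla^2f\preceq\kappa_2I$ on $\mathcal K$. Take $x\in\mathcal K$ with $g=\nabla f(x)\ne0$, and a diagonal $A$ with $aI\preceq A\preceq bI$.

Let $\tau$ be the largest number in $[0,1]$ for which $x-\tau Ag\in\mathcal K$. It is positive because $-Ag$ is a descent direction. Since $\mathcal K$ is convex, Taylor's formula gives
\[
f(x-\tau Ag)\le f(x)-\tau\Big(1-\frac{b\kappa_2}2\Big)g^\top Ag<f(x).
\]
Thus $x-\tau Ag$ is interior to $\mathcal K$, which forces $\tau=1$. Strong convexity gives $\|g\|^2\ge2\kappa_1(f(x)-f(x^*))$. Hence, for every sequence of step sizes in $[a,b]$, the iterates stay in $\mathcal K$ and
\[
\frac{\kappa_1}2\|x[k]-x^*\|^2\le f(x[k])-f(x^*)\le\big(1-a\kappa_1(2-b\kappa_2)\big)^k\big(f(x[0])-f(x^*)\big).
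\]

\end{document}
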